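# What Known Signs Are Worth: Sharp Limits on Lasso Sign Recovery over All Supersaturated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supersaturated designs perform better under the lasso when the directions of the effects are known in advance. We determine how large this advantage can be. Consider the largest $k$ for which some design with $n$ runs and $p=n^a$ factors recovers every set of at most $k$ active factors with high probability. With known signs, we prove that $k=n^{2/3+o(1)}$ for $1<a\le 4/3$, that $k=n^{2-a+o(1)}$ for $4/3\le a\le 3/2$, and that $k=n^{1/2+o(1)}$ for $a\ge 3/2$. With unknown signs the exponent is always $1/2$, so sign information gives a polynomial gain exactly when $a<3/2$. The upper bounds make no assumption on the correlations of the design. They rest on a maximum principle, which we derive from the irrepresentable condition by determinantal sampling. For $a<3/2$ the bounds are attained by two-level designs in which almost all correlations equal a small positive constant and the rest lie below it.

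*Keywords:* Determinantal sampling; Irrepresentable condition; Screening experiments; Spherical codes; $\mathrm{Var}(s+)$-criterion

## 1 Introduction

A supersaturated design (SSD) studies $p$ two-level factors in $n\le p$ runs. It can succeed only if few factors are active, and an experimenter needs to know how few. We answer this question for the lasso when the effect directions are known and the design must work whichever factors are active.

We use the model $\boldsymbol y=\beta_0\mathbf 1+X\boldsymbol\beta+\boldsymbol e$, where $X$ has entries $\pm1$ and $\boldsymbol e\sim N(0,I)$. The lasso is fitted to the centered and scaled columns. Factor levels can be relabeled, so known signs are taken to be positive.

### 1.1 Background and Open Problems

Weese et al. (2017, 2021) found by simulation that SSDs with small positive correlations screen better when the effects are positive, and proposed the $\mathrm{Var}(s+)$-criterion. Singh and Stufken (2023) searched for designs that meet a sign consistency condition on as many supports as possible.

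Stallrich et al. (2025) made the lasso's sign recovery probability the design criterion. They proved that a constant positive correlation improves on orthogonality when signs are known. Their optimality results concern completely symmetric matrices, which serve as unattainable targets for an SSD. They point out that a theory for SSDs requires optimizing over rank-deficient matrices, and they propose the minimum probability over supports for future study. This leaves two problems.

1. How many active factors of known sign can the best SSD recover?
2. When does knowing the signs change this number substantially, and which correlation patterns exploit it?

The standard guarantee for all supports is based on coherence (Fuchs, 2005; Tropp, 2006) and stops at order $\sqrt n$. Nearly linear sparsity is possible for one fixed or random support (Wainwright, 2009; Candès and Plan, 2009), which is a weaker requirement. Nonnegativity also helps in noiseless recovery and with thresholded estimators (Donoho and Tanner, 2005; Slawski and Hein, 2013), but those results do not describe the support selected by the lasso itself.

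The closest upper bounds come from coding theory. If $p$ unit vectors in $\mathbb R^n$ have all inner products at most $1/k$ and $p\ge3n$, then $k=O(n^{2/3})$ (Balla, 2023) and $k=O(\sqrt n+n^2/p)$ (Levenshtein, 1979). Räty et al. (2023) find corresponding regimes for graph eigenvalues. These bounds do not apply to our problem, because large positive correlations need not prevent recovery. For example, a matrix with all correlations equal to $0.99$ satisfies the positive-sign irrepresentable condition of Zhao and Yu (2006) on every support. A bound for all designs must allow such behavior in many groups of columns and at many scales.

### 1.2 Contributions and Overview

The main contribution is a pair of upper bounds that hold for every design. Together with a matching construction, they settle Problem 1 up to a factor $n^{o(1)}$ for every polynomial degree of supersaturation. They also identify the range in which signs matter.

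Section 2 defines the criterion and states the main result. Section 3 gives the upper bounds, Section 4 gives the construction, and Section 5 summarizes. All proofs follow the references.

## 2 A Worst-Case Sign Recovery Criterion

Let $x_j$ be column $j$ after centering and scaling to unit length, and let $C=(x_i^Tx_j)$. Let $V$ be the diagonal matrix of the original column variances, which are at most 1. For a set $A$ with $C_A$ nonsingular, let $\theta_A$ be the shortest vector with $x_i^T\theta_A=1$ for all $i\in A$. Define
$$f_j(A)=x_j^T\theta_A=C_{jA}C_A^{-1}\mathbf 1,\qquad m_j(A)=1-f_j(A),\qquad s_j(A)=1-C_{jA}C_A^{-1}C_{Aj}.$$

For positive effects on $A$ and tuning parameter $\lambda$, the sign recovery probability of Stallrich et al. (2025, Section 2) is $\phi_\lambda(X\mid\boldsymbol\beta)=P(S_\lambda\cap I_\lambda)$. The two events are
$$\begin{aligned}S_\lambda&=\{W<\sqrt n\,V_A^{1/2}\boldsymbol\beta_A\},& W&\sim N(\lambda\sqrt n\,C_A^{-1}\mathbf 1,\;C_A^{-1}),\\ I_\lambda&=\{|W'_j|\le\lambda\sqrt n\text{ for all }j\notin A\},& W'_j&\sim N(\lambda\sqrt n\,f_j(A),\;s_j(A)).\end{aligned}\tag{1}$$
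We set $\phi_\lambda=0$ if the centered active columns are linearly dependent.

Fix an effect size $\beta>0$. Let $k^+(X)$ be the largest $k$ such that
$$\sup_{\lambda>0}\phi_\lambda(X\mid\beta\mathbf 1_A)>3/4\quad\text{whenever }1\le|A|\le k.$$
For unknown signs, let $k^\pm(X)$ be the minimum of $k^+$ over all sign changes of the columns of $X$. Write $k^+(n,p)$ and $k^\pm(n,p)$ for the maxima over designs with $p$ factors and at most $n$ runs.

**Theorem 1.** *Fix $\beta>0$ and $a>1$, and let $p=\lceil n^a\rceil$. As $n\to\infty$,*
$$k^+(n,p)=\begin{cases}n^{2/3+o(1)},&1<a\le4/3,\\ n^{2-a+o(1)},&4/3\le a\le3/2,\\ n^{1/2+o(1)},&a\ge3/2,\end{cases}\qquad\qquad k^\pm(n,p)=n^{1/2+o(1)}.$$

**Remark 1.** The upper bounds allow $\lambda$ to depend on the true support, and they hold for every $\beta\le n$. The lower bounds use the single value $\lambda=\beta/4$, and the minimum recovery probability tends to one.

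## 3 Limits for Arbitrary Designs

From now on $n$ is large and $\xi=n^{-5}$. We write $P\lesssim P'$ if $P\le e^{c\sqrt{\log n}}P'$ for an absolute constant $c$. The $j$th coordinate vector is $e_j$.

**Lemma 1.** *Let $k=k^+(X)$. If $|A|<k$ and $j\notin A$, then $s_j(A)\ge\xi$ and $|f_j(A)|\le1-\xi$.*

### 3.1 Fractional supports

Lemma 1 constrains only $k$ columns at a time, whereas rank deficiency may involve more than $n$ columns. To connect the two, we replace supports by weights. Assume $k=k^+(X)\ge\sqrt n$, put $r=\lfloor k/100\rfloor$, and keep any $N\le n^2$ of the columns. For $\omega\in[0,\infty)^N$, let $\theta(\omega)$ minimize
$$\|\theta\|^2+\sum_i\omega_i(1-x_i^T\theta)^2.\tag{2}$$
With $Q=(I+\sum_i\omega_ix_ix_i^T)^{-1}$, define
$$m_j(\omega)=1-x_j^T\theta(\omega),\qquad s_j(\omega)=x_j^TQx_j,\qquad d(\omega)=\operatorname{tr}(I-Q)=\sum_i\omega_is_i(\omega).$$
The minimizer is characterized by $\theta=\sum_i\omega_i(1-x_i^T\theta)x_i$. The effective dimension $d$ is increasing and subadditive. For every subspace $E$ it satisfies
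$$d(\omega)\le\dim E+\sum_i\omega_i\operatorname{dist}(x_i,E)^2.\tag{3}$$

**Lemma 2.** *If $d(\omega)\le k/4$, then for every $j$,*
$$\frac\xi2\le\frac{m_j(\omega)}{1-\omega_js_j(\omega)}\le3,\qquad\frac\xi2\le\frac{s_j(\omega)}{1-\omega_js_j(\omega)}\le1.$$
*In particular, $m_j(\omega)>0$.*

Call a vector $\nu\ge0$ *$j$-peaked with cost $D$* if both of the following hold:

- Every gap $\Delta_i=(C\nu)_j-(C\nu)_i$ is nonnegative.
- Some $\omega$ with $d(\omega)\le D$ satisfies $\nu_i\le\omega_i\Delta_i$ for all $i\ne j$.

Positive scaling preserves the cost, and costs add under sums.

**Lemma 3.** *(a) If $\mu\ge0$ and $\mu_j=0$, then $\mu+2\|\mu\|_1e_j$ is $j$-peaked with cost 3.*

*(b) Suppose $u_j=0$, $\|u\|_1\le r$ and $\|\sum_iu_ix_i-x_j\|\le\xi/8$. Then every $j$-peaked $\nu\ge-u$ with cost $5r$ has $\nu_j>1/2$.*

Rank deficiency supplies vectors $u$ for part (b). We obtain them by deleting columns of high leverage, as in the outlier removal of Dunagan and Vempala (2004).

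**Lemma 4.** *Let $z_i$, $i\in J$, be at most $n^2$ vectors in the unit ball of $\mathbb R^n$, and put $\ell=23n\log n/|J|$. There are a nonempty $J'\subseteq J$ and a positive semidefinite matrix $\Pi$ indexed by $J'$ such that, for all $j\in J'$,*
$$\sum_i\Pi_{ij}^2\le\Pi_{jj}\le\ell,\qquad\Big\|\sum_i\Pi_{ij}z_i-z_j\Big\|\le\xi^2.$$

If $\ell\le1/2$, set $u_j=0$ and $u_i=\Pi_{ij}/(1-\Pi_{jj})$ for $i\ne j$. Then
$$|u_i|\le2|\Pi_{ij}|\le2\ell,\qquad\|u\|_1\le10\sqrt{n\log n},\qquad\Big\|\sum_iu_iz_i-z_j\Big\|\le\xi/8.\tag{4}$$

### 3.2 Two upper bounds

**Theorem 2.** *There is an absolute constant $c$ such that every design with $p\ge ne^{c\sqrt{\log n}}$ has $k^+(X)\lesssim n^{2/3}$.*

**Theorem 3.** *Every design with $p\ge n$ has $k^+(X)\lesssim\max\{\sqrt n,\;n^2/p\}$.*

For Theorem 2, we attach to each column a contrast whose inner products with the other columns are nearly nonpositive. The maximum principle then controls the negative inner products as well, which forces a large rank.

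For Theorem 3, we use the positivity of a sum of triple products, as in Levenshtein's bound. Groups of positively correlated columns inflate this sum by a factor $S$. The same groups make their members easier to select falsely, again by a factor $S$, and the two effects cancel.

### 3.3 Two comparisons

**Proposition 1.** *Let $p\ge2300\,n\log n$.*

*(a) Every design has $k^\pm(X)=O(\sqrt{n\log n})$.*

*(b) If all correlations lie within $\varepsilon\le1/4$ of a constant in $[0,1/4]$, then $k^+(X)=O(\sqrt{n\log n}+\varepsilon n\log n)$.*

Part (a) is the benchmark in Theorem 1. Part (b) concerns designs that are entrywise within $n^{-1/2+o(1)}$ of a completely symmetric matrix. They obtain no polynomial gain from known signs.

## 4 Designs That Attain the Limits

Let $h\le q$ be powers of two, and let $\chi(t)=(-1)^{\operatorname{Tr}t}$ on the field $\mathbb F_q$. Let $\eta:\mathbb F_{q^2}\to\mathbb F_q$ be the norm, with polar form $\langle b,u\rangle=\eta(b+u)+\eta(b)+\eta(u)$. Choose an additive subgroup $H\subseteq\mathbb F_q$ of order $h$, and let $H^\perp=\{s:\chi(st)=1\text{ for all }t\in H\}$.

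Build an array as follows.

1. Index the rows by $(t,u)\in\mathbb F_q^*\times\mathbb F_{q^2}$ with $\eta(u)\in H$.
2. Index the columns by $(a,b,c)\in\mathbb F_q\times\mathbb F_{q^2}\times\mathbb F_q/H^\perp$.
3. Use the entry $\chi\big(ta+t\langle b,u\rangle+c\,\eta(u)\big)$.
4. Append $3hq-q$ rows of ones, and then append the negative of every row.

The set $\{u:\eta(u)\in H\}$ is a maximal arc of Denniston (1969). When $h=q$, the array has the same order of size as the codes of Sidelnikov (1971).

All but a fraction $O(1/h)$ of the correlations equal one positive constant of order $1/q$, and none exceeds it. Some small sets of columns are badly conditioned, and we eliminate them by keeping a random subset of the columns.

**Theorem 4.** *Let $8\le h\le q/(100\log q)^2$ and $p\le2^{-15}hq^3$. Some $p$ columns of the array form a design $X$ with at most $3hq^2$ runs such that*
$$\phi_{\beta/4}(X\mid\boldsymbol\beta)\ge1-2p\,e^{-q\beta^2/32}$$
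*whenever $\boldsymbol\beta$ has at most $hq/1024$ nonzero entries, each at least $\beta$.*

## 5 Summary

The results answer the two problems of Section 1.1 as follows.

1. **The best possible sparsity.** For $p=n^a$ with $a>1$, it is $\max\{\sqrt n,\min(n^{2/3},n^2/p)\}$ up to a factor $n^{o(1)}$.
2. **The value of sign information.** The gain is $n^{1/6+o(1)}$ up to $p=n^{4/3}$. It then declines, and no polynomial gain remains at $p=n^{3/2}$.
3. **The useful correlation pattern.** A small positive constant is a good typical correlation, as the $\mathrm{Var}(s+)$-criterion suggests. In the designs of Theorem 4, the departures from that constant are rare, comparatively large, and all downward.

The results are asymptotic, and their constants are not intended for small experiments. Three questions remain open here: removing the subpolynomial factors, treating bounded $p/n$, and choosing the columns in Theorem 4 explicitly.

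## 6 Proofs

### 6.1 Proof of Lemma 1

For each $A$ with $1\le|A|\le k$, choose $\lambda$ with $\phi_\lambda>3/4$. Let $n'\le n$ be the number of runs. The upper quartile of $N(0,1)$ exceeds $2/3$. So for $|A|<k$ and $j\notin A$, the event $I_\lambda$ gives
$$\lambda\sqrt{n'}\,(1-|f_j(A)|)\ge\tfrac23\sqrt{s_j(A)}>0.$$
For $|A|\le k$, it follows that $\alpha=C_A^{-1}\mathbf 1$ has positive entries $\alpha_i=m_i(A\setminus i)/s_i(A\setminus i)$. The event $S_\lambda$ then gives
$$\sqrt{n'}\,(\beta-\lambda\alpha_i)\ge\tfrac23\,s_i(A\setminus i)^{-1/2}.$$
Hence $s_i(A\setminus i)\ge4/(9n\beta^2)$. Also $\sum_i\alpha_i=\|\theta_A\|^2\ge1$, so $\lambda\le k\beta$. The first display now gives $1-|f_j(A)|\ge4/(9nk\beta^2)$. Both bounds exceed $\xi$, because $k,\beta\le n$. ∎

### 6.2 Proof of Lemma 2

By the Sherman–Morrison formula, the two ratios equal $m_j$ and $s_j$ evaluated with $\omega_j$ set to zero. So assume $\omega_j=0$.

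Draw a subset $A$ of the support of $\omega$ with probability proportional to $\det C_A\prod_{i\in A}\omega_i$. We use a form of the expectation formula of Mutný et al. (2020). Restrict all matrices to the support, and put $\Omega=\operatorname{diag}\omega$. Expansion in principal minors gives
$$\sum_A\det(C_A+a_Ab_A^T)\prod_{i\in A}\omega_i=\det(I+\Omega C)\,\big\{1+b^T(C+\Omega^{-1})^{-1}a\big\}.$$
A term with singular $C_A$ vanishes when $b=C_{\cdot j}$, and is nonnegative when $a=b=\mathbf 1$. Consequently
$$\mathbb E\,m_j(A)=m_j(\omega),\qquad\mathbb E\,s_j(A)=s_j(\omega),\qquad\mathbb E\|\theta_A\|^2\le\text{the minimum of (2)}.$$

We bound that minimum. By Lemma 1, any $k$ or fewer columns have smallest Gram eigenvalue at least $\xi/k$. The set $T=\{i:\omega_i\ge k/\xi\}$ therefore has at most $k/2$ elements, since otherwise $d(\omega)>k/4$. Evaluating (2) at $\theta_T$ gives at most $(k^2+4Nk)/\xi$.

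Finally, $\mathbb E\,2^{|A|}=\det(2I-Q)\le e^{d(\omega)}$, so $P(|A|\ge k)\le e^{-k/4}$. We have $|m_j(A)|\le1+\|\theta_A\|$ and $k\ge\sqrt n$. By Cauchy–Schwarz, the event $|A|\ge k$ contributes $o(\xi)$ to both means. On its complement, Lemma 1 gives $\xi\le m_j(A)\le2$ and $\xi\le s_j(A)\le1$. ∎

### 6.3 Proofs of Lemmas 3 and 4

*Lemma 3(a).* Lemma 1 for $A=\{i,j\}$ gives $C_{li}+C_{lj}\le1+C_{ij}$ for all $l$. The gaps of the stated vector are therefore at least $\|\mu\|_1(1-C_{lj})$. For $\mu\neq0$, take $\omega_l=\mu_l/\{\|\mu\|_1(1-C_{lj})\}$. Apply (3) to the line through $x_j$, whose squared distance from $x_l$ is at most $2(1-C_{lj})$.

*Lemma 3(b).* Suppose $\nu_j\le1/2$, and put $\nu'=\nu-\nu_je_j+u\ge0$. Since $1-C_{ij}\ge\xi$, the gaps of $\nu'$ satisfy
$$\Delta_i'\ge\Delta_i+(1-C_{ij})/4>0\qquad(i\ne j).$$
Also $\nu'_j=0$ and $\nu'^TC\nu'\ge0$, so $L=(C\nu')_j$ is positive. Set $\omega'_j=0$ and
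$$\omega_i'=\nu_i'/\Delta_i'\le\omega_i+4|u_i|/(1-C_{ij}).$$
By subadditivity and (3), $d(\omega')\le5r+1+8r\le k/4$. The vector $L^{-1}\sum_i\nu'_ix_i$ satisfies the equation that characterizes $\theta(\omega')$. Thus $m_j(\omega')=0$, contrary to Lemma 2.

*Lemma 4.* Let $Z$ hold the current columns, and put $\Pi=Z^T(\xi^4I+ZZ^T)^{-1}Z$. Repeatedly delete a column with $\Pi_{jj}>\ell$. Each deletion lowers $\log\det(\xi^4I+ZZ^T)$ by more than $\ell$. The total possible decrease is at most $23n\log n$, so some columns survive. For these, $0\preceq\Pi\preceq I$ gives the first claim. The error in the second claim is $\xi^4(\xi^4I+ZZ^T)^{-1}z_j$, whose squared length is at most $\xi^4\Pi_{jj}$. ∎

### 6.4 Removing the dominant correlations

This reduction is used for both upper bounds. Keep $N$ columns, with $n\le N\le n^2$, and put
$$\Lambda=N/r,\qquad U=\lceil\sqrt{\log n}\rceil,\qquad K=N^{1/U},\qquad\delta=10^{-2U-2}.$$

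**Balanced weights.** For every index set $g$, there are weights supported on $g$ such that
$$\omega_is_i(\omega)=\pi_g:=\min\{1/2,\;r/|g|\}\quad\text{for all }i\in g.\tag{5}$$
To find them, minimize $\log\sum_{A\subseteq g}\det(C_A)\,e^{\sum_{i\in A}t_i}-\pi_g\sum_it_i$ over $t$. Any $k$ columns are independent, so $\pi_g\mathbf 1$ is interior to the convex hull of the indicators that occur in the sum. The minimum therefore exists, and its stationarity condition is (5) with $\omega_i=e^{t_i}$.

Take balanced weights $\omega^0$ on all $N$ columns, with associated quantities $\theta^0,Q_0,m^0_i,s^0_i$. By Lemma 2, $m_i^0$ and $s_i^0$ have polynomial range. Hence there is a set $J_0$ with $|J_0|\gtrsim N$ on which each varies by a factor of at most $1+\delta/4$.

For all $i$, define $y_i=\gamma Q_0^{1/2}x_i/m_i^0$ and $G_{il}=y_i^Ty_l$. Choose the scalar $\gamma$ so that $1-\delta\le G_{ii}\le1$ on $J_0$. Tildes denote quantities computed from the $y_i$, and (5) holds for these vectors too. We need four properties.

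**(R1) Spectral bound.** *For every $\theta$, $\sum_{i\in J_0}(y_i^T\theta)^2\le\Lambda\|\theta\|^2$.*

Indeed, $\sum_i(r/N)\,y_iy_i^T/G_{ii}=I-Q_0\preceq I$.

**(R2) Positivity.** *Let $w$ be weights on $J_0$ with $\tilde d(w)\le24r$. Then all $\tilde m_i(w)>0$. If also $i\in J_0$ and $w_i\tilde s_i(w)\le1/2$, then $\tilde m_i(w)$ and $\tilde s_i(w)$ lie in $[n^{-6},n^6]$.*

Put $\omega_i=\omega_i^0+\gamma^2w_i/(m_i^0)^2$. The substitution $\theta=\theta^0+\gamma Q_0^{1/2}\tilde\theta$ in (2) gives $Q=Q_0^{1/2}\tilde QQ_0^{1/2}$ and
$$\tilde m_i(w)=\frac{m_i(\omega)}{m_i^0},\qquad\tilde s_i(w)=G_{ii}\frac{s_i(\omega)}{s_i^0}.$$
It also gives $d(\omega)\le r+\tilde d(w)$ and $\omega_is_i(\omega)\le r/N+w_i\tilde s_i(w)$. Now apply Lemma 2.

**(R3) Maximum principle.** *Let $\sigma\ge0$ be nonzero and supported on $J_0$, and let $|T|\le r$. Suppose $G\sigma\le L$ on $T$, and $G\sigma\le L-\|\sigma\|_1/r$ on the rest of the support. Then $G\sigma\le L$ everywhere.*

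This is a finite analogue of Frostman's principle in potential theory. Positive semidefiniteness gives $L\ge0$. For $L'>L$, put $w_i=\sigma_i/\{L'-(G\sigma)_i\}$ on the support. Then $\tilde d(w)\le2r$ by (3), and $\tilde m(w)=\mathbf 1-G\sigma/L'$. Apply (R2) and let $L'\downarrow L$.

**(R4) Lifting.** *Let $j\in J_0$, and let $\sigma$, supported on $J_0$, be $j$-peaked for $G$ with cost $D$ and gaps $\tilde\Delta_i$. Then there is a $j$-peaked $\nu$ for $C$, with cost $r+D$, such that $\nu_j\le2\sigma_j$ and $\nu_i\ge\sigma_i+\tilde\Delta_i/\Lambda$ on $J_0$.*

Put $\theta=(G\sigma)_j\theta^0+\gamma Q_0^{1/2}\sum_i\sigma_iy_i$. Then $x_i^T\theta=(G\sigma)_j-m_i^0\tilde\Delta_i$. Multiplying the definition of $\theta$ by $Q_0^{-1}$ shows that $\theta=\sum_i\nu_ix_i$, where
$$\nu_i=\frac{\gamma^2\sigma_i}{m_i^0}+\omega_i^0m_i^0\tilde\Delta_i=\frac{\gamma^2}{m_i^0}\Big(\sigma_i+\frac{\tilde\Delta_i}{\Lambda G_{ii}}\Big).$$
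The weights $\omega$ in the proof of (R2) certify the cost. Divide $\nu$ by $\min_{i\in J_0}\gamma^2/m_i^0$.

### 6.5 Proof of Theorem 2

Let $N=\min\{p,\lfloor r^{3/2}/32\rfloor\}$. It suffices to prove $N\lesssim n$. For $c$ large enough this excludes $N=p$, and so gives $r^{3/2}\lesssim n$. We may assume $N\ge n$ and use Section 6.4.

All indices below lie in $J_0$. By (R1), each row of $G$ has at most $4\Lambda\le\sqrt r/8$ entries that are at least $1/2$.

**Step 1: Contrasts.** Fix $l$. Letting $w_l\to\infty$ in (R2), with all other weights zero, shows that $G_{ll}-G_{li}\ge n^{-6}/2$ for $i\ne l$.

Let $\mu$ be a probability vector with $\mu_l=0$. Apply (R3) with $T=\{i\ne l:G_{li}\ge1/2\}$. It gives either $(G\mu)_l\le(G\mu)_i$ for some $i\in T$, or $(G\mu)_l\le(G\mu)_i+1/r$ for some other $i\neq l$. In both cases,
$$\min_{i\ne l}\frac{(G\mu)_l-(G\mu)_i}{G_{ll}-G_{li}}\le\frac4r.$$
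By the minimax theorem, some convex combination $\tau_l$ of the vectors $(y_l-y_i)/(G_{ll}-G_{li})$ satisfies
$$B_{li}:=4/r-\tau_l^Ty_i\ge0\quad\text{for all }i\ne l.$$
Also $\tau_l^Ty_l=1$ and $\|\tau_l\|\le4n^6$. If $\nu\ge0$ and $G\nu$ is maximal at $l$, then $\tau_l^T\sum_i\nu_iy_i\ge0$. Hence
$$\sum_{i\ne l}B_{li}\nu_i\le\nu_l+4\|\nu\|_1/r.\tag{6}$$

**Step 2: An inequality for clusters.** Let $\sqrt\delta\le t\le1/100$, and let $g\ni j$ consist of points within distance $t$ of $y_j$. Let $\mu\ge0$ be nonzero and supported at distance more than $10t$ from $y_j$. Write $F$ for the maximum of $G\mu$ on the support of $\mu$. We claim that
$$t^2\sum_{l\in g}\sum_iB_{li}\mu_i\le F-(G\mu)_j+2|g|\,\|\mu\|_1/r.\tag{7}$$

Entries of $G$ within $g$ are at least $1-3t^2$. Entries between $g$ and the support of $\mu$ are at most $1-40t^2$.

For $M>0$, let $\sigma_M$ minimize $(\mu+\sigma)^TG(\mu+\sigma)$ over $\sigma\ge0$ supported on $g$ with total mass $M$. The minimizer is unique and continuous in $M$, because $G_g$ is positive definite. Put $L_M=\min_gG(\mu+\sigma_M)$. This value is attained throughout the support of $\sigma_M$. Call $M$ *good* if
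$$G(\mu+\sigma_M)\le L_M-(\|\mu\|_1+M)/r\quad\text{on the support of }\mu.$$
All large $M$ are good, since $1/r\le t^2$.

If $M$ is good, (R3) shows that every point of $g$ maximizes $G(\mu+\sigma_M)$. In particular, $L_M\ge(G\mu)_j+M(1-3t^2)$. The defining inequality is then strict, provided that
$$M>M_0:=\frac{F-(G\mu)_j+\|\mu\|_1/r}{36t^2}.$$
Here $M_0\ge0$ by (R3). The good values form a nonempty, open and closed subset of $(M_0,\infty)$, so every $M>M_0$ is good.

Apply (6) to $\mu+\sigma_M$, sum over $l\in g$, and let $M\downarrow M_0$. The double sum in (7) is then at most $5M_0+4|g|\|\mu\|_1/r$, which proves the claim.

**Step 3: Choosing clusters.** Let $\psi(x)=x_+^2+(x+1)/\sqrt r$. Start with $R=J_0$, and repeat the following until $R$ is empty.

1. Choose $j\in R$ to maximize $\sum_{i\in R}\psi(G_{ji})$.
2. Choose $t\in\{10^{-2},\dots,10^{-U-1}\}$ so that the ball of radius $10t$ about $y_j$ contains at most $K$ times as many points of $R$ as the ball of radius $t$. This is possible because $K^U=N$.
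3. Record the points of $R$ in the smaller ball as a cluster $g$ with center $j(g)=j$. Remove the larger ball, and call the remaining set $R_g$.

Keep only the clusters with one value of $t$, chosen so that their union $J$ has $|J|\ge|J_0|/(KU)\gtrsim N$. For $i\in R_g$, define
$$E_{gi}=t^2\sum_{l\in g}B_{li},\qquad E^*_{gi}=t^2\max_{l\in g}B_{li},\qquad G^-_{gi}=\max\{-G_{j(g)i},0\}.$$

**Step 4: A bound for each cluster.** Fix $g$ with center $j$ and $R_g\neq\emptyset$. Apply (7) with $\mu_i=\psi'(G_{ji}+E_{gi})$ on $R_g$, and let $i^*\in R_g$ attain $F$. Convexity gives
$$\sum_{i\in R_g}\psi(G_{ji}+E_{gi})\le\sum_{i\in R_g}\psi(G_{i^*i})+2|g|\,\|\mu\|_1/r.$$
We have $0\le\psi\le2$ on $[-1,1]$. By the choice of $j$, the sum on the right is at most $\sum_{i\in R_g}\psi(G_{ji})+2K|g|$.

By (R1), $\|\mu\|_1\le3N/\sqrt r+2\sum_iE_{gi}$. The last term in the display is therefore at most $2|g|+\sum_iE_{gi}/(2\sqrt r)$. It follows that
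$$\sum_{i\in R_g}\Big\{(E_{gi}-G^-_{gi})_+^2+\frac{E_{gi}}{2\sqrt r}\Big\}\le4K|g|.\tag{8}$$

**Step 5: A bound for each column.** Fix $i\in J$. Let $\mathcal G_i$ consist of the kept clusters with $i\in R_g$, $E^*_{gi}\ge8/\sqrt r$ and $E_{gi}\le2G^-_{gi}$. We claim that
$$\sum_{g\in\mathcal G_i}E^*_{gi}G^-_{gi}\le8.\tag{9}$$

Suppose not. Choose $0<\nu_g\le E^*_{gi}/4$ with $\sum_{g\in\mathcal G_i}\nu_gG^-_{gi}=2$, and put $\nu=e_i+\sum_g\nu_ge_{j(g)}$. Since $G^-_{gi}\ge4/\sqrt r$, we have $\|\nu\|_1<\sqrt r$.

Now $(G\nu)_i<0$, whereas $\nu^TG\nu\ge0$. The maximum of $G\nu$ on the support is therefore attained at some center $j=j(g)$. Apply (7) to $\mu=\nu-\nu_ge_j$ and the set $\{j,l\}$, where $l$ attains $E^*_{gi}$. Maximality gives $F-(G\mu)_j\le2\nu_g$. Hence
$$E^*_{gi}\le E^*_{gi}/2+4\|\nu\|_1/r.$$
This implies $E^*_{gi}<8/\sqrt r$, a contradiction.

**Step 6: The rank.** For $i\in J\cap R_g$, consider the two ways in which $g$ can fail to lie in $\mathcal G_i$. They give
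$$t^4\sum_{l\in g}B_{li}^2\le E^*_{gi}E_{gi}\le\frac{8E_{gi}}{\sqrt r}+4(E_{gi}-G^-_{gi})_+^2+2E^*_{gi}G^-_{gi}\,1\{g\in\mathcal G_i\}.$$
By (8) and (9), the total over all such $g$ and $i$ is at most $80K|J|$.

Order $J$ by the order in which the clusters were found. Within a cluster, let $g'$ be the part not yet ordered, and place next an $l\in g'$ that maximizes $G\mathbf 1_{g'}$ on $g'$. By (R3) and (6), $\sum_{i\in g'\setminus l}B_{li}\le2$.

Put $Z_l=\sum_{i\text{ after }l}(\tau_l^Ty_i)^2$, with the sum taken in $J$. The average $\bar Z$ of these numbers satisfies
$$\bar Z\le80Kt^{-4}+4+16N/r^2\lesssim1.$$
Let $H_l=(4n^6)^{-2}I+\sum_{i\text{ after }l}y_iy_i^T$. Cauchy–Schwarz gives $y_l^TH_l^{-1}y_l\ge1/(1+Z_l)$. Adding $y_ly_l^T$ to $H_l$ therefore increases its log determinant by at least $1/(2+Z_l)$. These increases telescope to $O(n\log n)$. By Jensen's inequality, $|J|/(2+\bar Z)=O(n\log n)$, and so $N\lesssim n$. ∎

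### 6.6 Proof of Theorem 3

We may assume $r\ge\sqrt n\log n$. Use Section 6.4 with $N=\min\{p,\lfloor n^{3/2}\rfloor\}$. We prove that $Nr\lesssim n^2$.

**Step 1: Measuring positive correlation.** Call a set a *$v$-cap* if some $\theta$ with $\|\theta\|^2\le v$ has $y_i^T\theta\ge1$ throughout the set. For nonempty $J\subseteq J_0$ and $v\in\{4,16,\dots\}$, let $b_J(v)$ be the largest size of a $v$-cap in $J$. Define
$$S=\max_v\frac{\min\{b_J(v),r\}}v.$$
By (R1), $1\le b_J(v)\le\Lambda v$, so $1/4\le S\le\Lambda$.

Suppose $l\in J$, $A\subseteq J$, $|A|\le r$, and $G_{li}\ge t>0$ on $A$. Letting the weights on $A$ tend to infinity in (R2) gives $\alpha=G_A^{-1}\mathbf 1\ge0$ and $G_{lA}\alpha\le1$. Thus $\|\tilde\theta_A\|^2=\|\alpha\|_1\le1/t$, and so $|A|\le4S/t$. Summing over the $r$ largest entries of row $l$ gives
$$\sum_{i\in J}\mu_i(G_{li})_+\le S':=4S(1+\log r)\quad\text{whenever }0\le\mu\le1,\ \|\mu\|_1\le r.\tag{10}$$

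**Step 2: Finding blocks.** Let $v_0$ attain $S$. Some $v\in\{v_0,4v_0,\dots,4^{U-1}v_0\}$ satisfies $b_J(4v)\le Kb$, where $b=b_J(v)$. For this choice,
$$v/\min\{b,r\}\lesssim1/S.\tag{11}$$
Take a maximal family of disjoint $v$-caps in $J$ of size greater than $b/2$, and call them *blocks*. Deleting the blocks from $J$ at least halves $b_J(v)$.

Start from $J=J_0$, and repeatedly compute $S$ and $v$ and delete the blocks. Only $O(\log n)$ values of $v$ can occur, and each $b_J(v)$ can be halved only $O(\log n)$ times. So $J_0$ is exhausted in $O(\log^2n)$ rounds. Fix a round in which the blocks cover $\gtrsim N$ points, together with its $J,S,v,b$.

For a block $g$, take balanced weights $w$ on $g$ for the vectors $y_i$. Abbreviate $m_i=\tilde m_i(w)$, $s_i=\tilde s_i(w)$ and $\alpha_i=m_i/s_i$. The vector $\theta^g=\tilde\theta(w)$ equals $\sum_{i\in g}\pi_g\alpha_iy_i$. With $M=\pi_g\sum_{i\in g}\alpha_i$, positivity and the cap property give
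$$\|\theta^g\|^2\le M\le\sqrt v\,\|\theta^g\|.$$
Hence $\|\theta^g\|^2\le M\le v$. This has two consequences.

- By (11), half of the block has $\alpha_i\lesssim1/S$. By (R2), this half contains a *core* of size $\gtrsim b$ on which $\alpha_i$ and $m_i$ each vary by a factor of at most 2.
- The *shell* $\{i\in J:m_i\le1/2\}$ is a $4v$-cap, so it has at most $Kb$ points.

Select each block independently with probability $\zeta$. Keep the points in selected cores that lie in no other selected block's shell. If there are $R$ blocks and $P$ core points, the expected number kept is at least $\zeta P-\zeta^2RKb$. Take $\zeta=P/(2RKb)$, and fix an outcome in which the kept set $J_1$ has $|J_1|\gtrsim N$.

**Step 3: A peaked vector with a large floor.** We claim that each $j\in J_1$ has a $j$-peaked vector $\nu^{(1)}$ for $C$, with cost $2r+3$, such that
$$\nu^{(1)}\ge1\text{ on }J_1\setminus j,\qquad\nu_j^{(1)}\lesssim\Lambda/S.\tag{12}$$

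Use the quantities of the block $g$ that contains $j$. By (11),
$$1/\pi_g\le2+b/r\le2+\Lambda v/r\lesssim\Lambda/S.$$
As $w_j\to\infty$, the minimizer tends to $\theta^g+\alpha_j\tilde Qy_j$, where $\tilde Q$ is evaluated at the original $w$. By (R2), the limiting margins $\tilde\Delta_i=m_i-\alpha_jy_i^T\tilde Qy_j$ are nonnegative. The limit equals $\sum_i\sigma_iy_i$, where $\sigma_j=\alpha_j$ and $\sigma_i=w_i\tilde\Delta_i$ for $i\ne j$. So $\sigma$ is $j$-peaked for $G$ with cost $r$.

Call $i\in J_1\setminus j$ *exceptional* if $\tilde\Delta_i<m_i/2$. We count these points.

- In the core of $g$, use $\sum_iw_i(y_i^T\tilde Qy_j)^2\le s_j$. The exceptional points then satisfy $\sum w_im_i^2\le4\alpha_jm_j$. Each term is at least $\pi_g\alpha_jm_j/4$, so there are at most $16/\pi_g$ of them.
- Elsewhere in $J_1$ we have $m_i>1/2$. By (R1), at most $16\Lambda\alpha_j^2$ of these points are exceptional.

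The total is $\lesssim\Lambda/S$.

Lift $\sigma$ by (R4). The lift is at most $2\alpha_j$ at $j$. At nonexceptional points it is at least $\pi_g\alpha_j/4$ in the core of $g$, and at least $1/(4\Lambda)$ elsewhere in $J_1$. Multiply it by $4\max\{1/(\pi_g\alpha_j),\Lambda\}$, so that its entry at $j$ is at most $8\max\{1/\pi_g,\Lambda\alpha_j\}\lesssim\Lambda/S$. Then cover the exceptional points using Lemma 3(a). This proves (12).

**Step 4: A peaked vector above the squared coefficients.** Apply Lemma 4 to the vectors $x_i$, $i\in J_1$, so that $\ell\lesssim n/N$. If $\ell>1/2$, then $N\lesssim n$ and we are done. Assume $\ell\le1/2$.

By the Schur product theorem, $\sum_{i,j}\Pi_{ij}^2G_{ij}\ge0$. Fix $j$ with $\sum_i\Pi_{ij}^2G_{ij}\ge0$, and put $\mu_i=\Pi_{ij}^2/\ell^2$. Then $0\le\mu\le1$ and $\|\mu\|_1\le1/\ell\le r$. By (10) and the choice of $j$,
$$\sum_i\mu_i(-G_{ij})_+\le\sum_i\mu_i(G_{ij})_+\le S'.$$

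Split $\mu$, excluding its entry at $j$, into $\mu'$ on $\{G_{ij}\ge1/2\}$ and $\mu''$ on the rest. Then $\|\mu'\|_1\le2S'$.

Put $t=16(S'+1)$ and $\sigma=\mu''+te_j$. By (10) and the last display, the gaps of $\sigma$ on the support of $\mu''$ are at least
$$t/4-2S'\ge1+t/r\ge\|\sigma\|_1/r.$$
By (R3), all gaps are nonnegative. The weights $\mu''$ then show that $\sigma$ is $j$-peaked for $G$ with cost $r$.

Lift $\sigma$ by (R4), and cover $\mu'$ using Lemma 3(a). This gives a $j$-peaked $\nu^{(2)}$ for $C$, with cost $2r+3$, such that
$$\nu_i^{(2)}\ge\mu_i\quad(i\ne j),\qquad\nu_j^{(2)}\lesssim S.\tag{13}$$

**Step 5: Cancellation.** Let $u$ be as in (4), and put $\eta=S/\sqrt\Lambda$. Then
$$|u_i|\le2\ell\sqrt{\mu_i}\le\ell(\eta+\mu_i/\eta).$$
So $\nu=\ell\eta\,\nu^{(1)}+(\ell/\eta)\,\nu^{(2)}$ dominates $|u|$, and it is $j$-peaked with cost $5r$. Lemma 3(b), (12) and (13) give
$$\frac12<\nu_j\lesssim\ell\sqrt\Lambda\lesssim\frac n{\sqrt{Nr}}.\qquad∎$$

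### 6.7 Proof of Proposition 1

We may assume $r\ge10\sqrt{n\log n}$, where in part (a) we compute $r$ from $k^\pm(X)$. Apply Lemma 4 to $\lceil2300\,n\log n\rceil$ columns, so that $\ell\le1/100$. Keep only the columns in $J'$.

(a) Take any $j$ and the vector $u$ of (4). Change column signs to make $u\ge0$. Then $\nu=0$ contradicts Lemma 3(b).

(b) Let $j$ maximize $(C\mathbf 1)_j$, take $u$ from (4), and put $\eta=100\varepsilon\ell\le1/4$. The vector $\mu_i=(|u_i|-\eta)_+$ has $\|\mu\|_1\le\ell/\eta$, and its entries are at most $2\ell$. For $i\ne j$, the gaps of $\nu=\eta\mathbf 1+\mu+e_j/4$ are at least
$$1/8-2\varepsilon\ell/\eta-4\ell\ge1/16.$$
Thus $\nu$ is $j$-peaked with cost $16(\eta|J'|+\|u\|_1)$. It dominates $|u|$ and has $\nu_j\le1/2$. By Lemma 3(b), this cost exceeds $5r$, which gives the stated bound. ∎

### 6.8 Proof of Theorem 4

**Step 1: Inner products.** The norm takes each nonzero value $q+1$ times, so $\sum_u\chi(s\eta(u))=-q$ for $s\ne0$. Completing the square gives
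$$\sum_u\chi\big(s\eta(u)+t\langle b,u\rangle\big)=\begin{cases}-q\,\chi(t^2\eta(b)/s),&s\ne0,\\ q^2\,1\{b=0\},&s=0.\end{cases}$$
Also $1\{\eta(u)\in H\}=(h/q)\sum_{s\in H^\perp}\chi(s\eta(u))$ and $\chi(ta)=\chi(t^2a^2)$. Before any rows are appended, two columns whose labels differ by $(a,b,c)$ therefore have inner product
$$hq\,1\{b=0,\,c=0\}\big(q\,1\{a=0\}-1\big)-h\sum_{s\in c+H^\perp,\ s\ne0}\big(q\,1\{sa^2=\eta(b)\}-1\big).$$

Define three 0–1 matrices by the label difference:

- $E$ indicates $c=0$.
- $F$ indicates $(a,b)=(0,0)$.
- $\Gamma$ indicates that $a\ne0$ and $\eta(b)/a^2\in c+H^\perp$.

The Gram matrix is then
$$hq^2I+q\mathbf 1\mathbf 1^T-hE-q^2F-hq\Gamma.\tag{14}$$
This matrix, $E$ and $F$ are all positive semidefinite. Hence
$$w^T\Gamma w\le q\|w\|^2+\|w\|_1^2/h.\tag{15}$$

**Step 2: Choosing columns.** We use Maurey's empirical method, as in Rudelson and Vershynin (2008). Put $L=\lceil20\log q\rceil$. For a list of $m$ labels, let $T$ be the set of labels that are $\Gamma$-adjacent to at least $L$ entries of the list.

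Include each label in a set $R$ independently with probability $2^{-11}$. An exponential moment bound gives
$$|R\cap T|\le2^{-10}|T|+5m\log q\tag{16}$$
except with probability $q^{-5m}$. There are at most $q^{4m}$ lists of length $m$. So (16) holds for all lists, except with probability $1/(q-1)$.

Fix $h/8$ values of $c$. By Chebyshev's inequality, we can choose $R$ that satisfies (16) for all lists and contains at least $2^{-15}hq^3$ labels with these values. Use any $p$ of those labels as the design.

**Step 3: A bound on every support.** Let $k=\lfloor hq/1024\rfloor$. We show that $\|\Gamma_A\|\le q/2$ for all $A\subseteq R$ with $|A|\le k$.

Let $z$ be a probability vector on the labels, let $f=\Gamma z$, and let $0<t\le1$. Draw $\lceil2L/t\rceil$ labels independently from $z$. By Chernoff's bounds, a label with $f\ge t$ misses $T$ with probability at most $e^{-L/4}\le q^{-5}$. A label with $f<t/8$ enters $T$ with at most the same probability. Thus some list has $\{f\ge t\}\subseteq T\subseteq\{f\ge t/8\}$, and (16) gives
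$$|R\cap\{f\ge t\}|\le2^{-10}|\{f\ge t/8\}|+L^2/t.$$
Let $f^*$ be the decreasing rearrangement of $f$, padded with zeros. The $i$th largest value of $f$ on $R$ is then at most $\min\{1,2L^2/i\}+8f^*_{512i}$.

Now let $\mu\ge0$ be a unit vector supported on $A$. Take Euclidean norms of the last bound over $i\le k$, and rescale. For every $z\ge0$, we obtain a unit vector $w\ge0$ with at most $512k$ nonzero entries such that
$$\mu^T\Gamma z\le2L\|z\|_1+w^T\Gamma z/\sqrt8.$$
Apply this first with $z=\mu$, and then with $z=w$ to obtain $w'$. Using (15) for $w+w'$ gives
$$\mu^T\Gamma\mu\le18L\sqrt k+\tfrac18\,w'^T\Gamma w\le18L\sqrt k+\frac q4+\frac{128k}h\le\frac q2.$$
The Perron–Frobenius theorem gives the claim.

**Step 4: Sign recovery.** After the rows of ones are appended, the Gram matrix is
$$hq^2\big\{I+(3/q)\mathbf 1\mathbf 1^T-B\big\},\qquad B=E/q^2+F/h+\Gamma/q.$$
The number of rows now lies between $\tfrac78hq^2$ and $\tfrac54hq^2$. Appending the negatives balances every column and preserves the normalized inner products. So $V=I$, and the final run size $n'$ lies in $[hq^2,3hq^2]$.

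For $|A|\le k$ we have $\|B_A\|\le k/q^2+1/8+1/2\le3/4$. Hence $C_A\succeq I/5$. The vector $z=(I-B_A)^{-1}\mathbf 1$ is positive, and $Z=\|z\|_1\le4k$. For every design column $j$,
$$0\le B_{jA}z\le2Z/q+\|z\|_\infty/8.$$
Taking $j\in A$ gives $\|z\|_\infty\le\frac87(1+2Z/q)$. Therefore
$$C_A^{-1}\mathbf 1\le\frac{5z/4}{1+3Z/q}\le2\cdot\mathbf 1,$$
and for $j\notin A$,
$$-\frac17\le f_j(A)=\frac{3Z/q-B_{jA}z}{1+3Z/q}\le1-\frac1h.$$

Take $\lambda=\beta/4$ in (1). Each active coordinate fails with probability at most $e^{-n'\beta^2/40}$. Each inactive coordinate fails with probability at most $2e^{-n'\beta^2/(32h^2)}$. Since $n'\ge h^2q$, a union bound completes the proof. ∎

### 6.9 Proof of Theorem 1

The upper bounds are Theorem 2, Theorem 3 and Proposition 1(a).

For $1<a<3/2$, let $q$ be the least power of two that is at least $2^{18}\max\{p/n,(n\log^2n)^{1/3}\}$. Let $h$ be the greatest power of two that is at most $n/(3q^2)$. For large $n$, Theorem 4 applies and its failure probability tends to zero. It gives
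$$k^+(n,p)\ge c\min\{n^2/p,\ (n/\log n)^{2/3}\}$$
for an absolute constant $c>0$.

The remaining lower bounds use the standard coherence argument. Take a random $\pm1$ matrix with $\lfloor n/2\rfloor$ rows and append its negative. By Hoeffding's inequality, some such design has all correlations at most $\rho=O(\sqrt{\log p/n})$ in absolute value.

For $|A|\le1/(4\rho)$ and any column signs, diagonal dominance gives $C_A\succeq3I/4$, $\|C_A^{-1}\mathbf 1\|_\infty\le4/3$, and $|f_j(A)|\le1/3$ for $j\notin A$. By (1) with $\lambda=\beta/4$, the failure probability tends to zero uniformly. Hence $k^+(n,p)\ge k^\pm(n,p)\ge n^{1/2-o(1)}$. ∎
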